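\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rs}{R_{\mathrm{sym}}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bM}{\boldsymbol{\mathcal{M}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rD}{\mathsf{D}}
\newcommand{\rQ}{\mathsf{Q}}

\begin{document}
\title{When Symmetric Uncoded Prefetching Is Exactly Optimal\\ under Nonuniform File Popularity}
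\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a shared-link cache network with $N$ files, $K$ users, caches of $M$ files, and uncoded prefetching. Yu, Maddah-Ali and Avestimehr found the minimum average rate of this network when all files are equally popular. We show that their formula stays exact, with arbitrary delivery allowed, for a wide class of nonuniform popularities. For all $N$ and $K$, we give $N-1$ explicit inequalities on the popularity that imply exactness on a given linear piece of the tradeoff. They are also necessary on the first and last pieces. It follows that the formula is exact at every cache size if $N\geq3$ and each file receives at least $8$ requests on average, however skewed the popularity is otherwise. It is also exact at any $M\geq2$ for which each file is requested with probability at least $(8\ln M)/M$. Finally, for $K\geq4$ and $N$ large enough in terms of $K$, we determine all popularities for which the formula is exact at every cache size. This last result uses a converse that generalizes the usual genie-aided bound.
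\end{abstract}

\section{Introduction}
A caching system stores content near the users before their requests are known, and uses this content later to lower the traffic on a shared link. Maddah-Ali and Niesen \cite{man} showed that a coded transmission can then serve many different requests at once. Their scheme has \emph{uncoded prefetching}: the caches hold plain bits of the files. Within this class, the minimum peak rate was found in \cite{wtp} for $N\geq K$. Yu, Maddah-Ali and Avestimehr \cite{yma} found the minimum peak and average rates for all parameters. They later showed that coded prefetching can lower these rates by a factor of at most $2.00884$ \cite{yma2}.

The average rate in \cite{yma} is for uniform file popularity, and its converse averages over all relabelings of the files. For other popularities, most results either are approximate or optimize the placement for a fixed delivery scheme. Grouping files by popularity is optimal up to constant gaps \cite{nm,ji,zlw}, and placements for the delivery scheme of \cite{yma} are optimized in \cite{jin,dd}. The published exact tradeoffs that we know of are for two files, by Sahraei, Quinton and Gastpar \cite{sqg}, and for two users, by Deng and Dong \cite{dd}. The latter paper also treats distinct requests among more users, for a restricted class of placements.

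In this paper we keep the prefetching uncoded and relax the assumption of uniform popularity. One might expect any difference in popularity to justify giving more memory to the more popular files. This is often false. The optimal scheme of \cite{yma} treats all files alike, and we show that it remains exactly optimal for many strongly skewed popularities.

The idea is to randomize the converse instead of symmetrizing it. For each demand, the bound in \cite{yma} may process the requested files in any order. The order does not affect the value of the bound at a symmetric prefetching, but it does affect how much the bound credits to extra memory for each file. We choose a random order for which this credit is the same for all files. When no such order exists, we use a larger family of bounds.

Our contributions are as follows.
\begin{itemize}
\item For all $N$ and $K$, we give a sufficient condition on the popularity for the formula of \cite{yma} to be exact on a given piece of the tradeoff. Uniform popularity always satisfies it, so the main theorem of \cite{yma} is a special case.
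\item We verify the condition whenever the least popular file is requested often enough. For $N\geq3$, this gives the whole tradeoff of every positive popularity once $K$ exceeds an explicit threshold.
\item For $K\geq4$ and sufficiently large $N$, we give a necessary and sufficient condition for the formula to be exact at all cache sizes.
\end{itemize}
We do not determine the tradeoff for every popularity.

The closest earlier converse is the bound of \cite{sqg}, written as a linear program in \cite{dd}. It maximizes the bound of \cite{wtp,yma} over the orders of the requested files. Theorem~\ref{th:main} amounts to finding an optimal dual solution of that program, and Theorem~\ref{th:large} uses inequalities outside it.

Section~\ref{sec:model} defines the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:schemes} describes the schemes, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:large} extends the converse to large databases.

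\section{System Model and Problem Definition}\label{sec:model}
We use the model of \cite{yma} with a general popularity. We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and set $\binom nk=0$ for $k>n$.

\subsection{System Model}
A server holds $N$ files of $F$ bits each. All bits are independent and uniform. The server reaches $K$ users over one error-free broadcast link. A \emph{prefetching} $\bM$ selects at most $MF$ bits for each user to store, where $M\in[0,N]$. We put $t=KM/N$.

After the prefetching, user $k$ requests file $d_k$. The requests are independent with common distribution $\bp=(p_1,\dots,p_N)$, where $p_1\geq\dots\geq p_N$. Knowing the demand $\bd=(d_1,\dots,d_K)$, the server broadcasts a message $X$ of $RF$ bits, which may be any function of the files. Each user decodes its file from $X$ and its cache.

We write $J$ for the number of distinct files in $\bd$, and $J_{\cS}$ for the number of these that lie in $\cS\subseteq[N]$. In particular, $J_i=J_{[i]}$ counts the requested files among the $i$ most popular ones.

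\subsection{Problem Definition}
Let $R^*_\epsilon(\bd,\bM)$ be the least rate $R$ at which every user can decode with error probability at most $\epsilon$. The minimum average rate is
\[
R^*(t)=\sup_{\epsilon>0}\,\limsup_{F\to\infty}\,\min_{\bM}\,\E\big[R^*_\epsilon(\bd,\bM)\big].
\]
We compare it with the formula of \cite{yma}, evaluated under $\bp$. For $s\in\{0,\dots,K\}$ this is
\begin{equation}\label{eq:sym}
\Rs(s)=\E\left[\frac{\binom K{s+1}-\binom{K-J}{s+1}}{\binom Ks}\right]=\E\left[\sum_{\ell=1}^Jh_s(\ell)\right],
\qquad h_s(\ell)=\frac{\binom{K-\ell}s}{\binom Ks}.
\end{equation}
Between integers, $\Rs$ is defined by linear interpolation. For $\tau\in[K]$, we call the interval $t\in[\tau-1,\tau]$ the $\tau$th \emph{piece}.

\section{Main Results}\label{sec:main}
For $\tau,\ell\in[K]$, let
\[
\pi_\tau(\ell)=\frac{\ell\binom{K-\ell}{\tau-1}}{\binom{K+1}{\tau+1}}.
\]
Let $b_\tau(j,J)$ be the sum of the $j$ smallest numbers among $\pi_\tau(1),\dots,\pi_\tau(J)$.

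\begin{theorem}\label{th:main}
For any $N$, $K$, $\bp$ and $\tau\in[K]$, suppose that
\begin{equation}
\E\big[b_\tau(J_i,J)\big]\leq\frac iN\,\E\big[b_\tau(J,J)\big]\qquad\text{for all }i\in[N-1].\tag{$\mathrm C_\tau$}
\end{equation}
Then $R^*=\Rs$ on the $\tau$th piece. For $\tau=1$ and $\tau=K$, the condition is also necessary for this equality.
\end{theorem}

\begin{remark}
We always have $b_\tau(J_i,J)\leq(J_i/J)\,b_\tau(J,J)$, and uniform popularity gives $\E[J_i\mid J]=iJ/N$. Hence uniform popularity satisfies every $(\mathrm C_\tau)$, and we recover \cite[Theorem~1]{yma}.
\end{remark}

The next corollary shows that it suffices to look at the least popular file. Let $P=1-(1-p_N)^K$ be the probability that this file is requested. The proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
The following hold for every popularity $\bp$.
\begin{itemize}
\item[(a)] If $N\geq3$ and $Kp_N\geq8$, then $R^*=\Rs$ at every cache size.
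\item[(b)] If $M\geq2$ and $MP\geq8\ln M$, then $R^*=\Rs$ at cache size $M$.
\end{itemize}
\end{corollary}

\begin{remark}
Consider the Zipf law $p_n\propto n^{-\alpha}$ with $0\leq\alpha<1$, for which $p_N\geq(1-\alpha)/N$. By (a), the whole tradeoff is $\Rs$ when $N\geq3$ and $K\geq8N/(1-\alpha)$. Since $P\geq0.63\min\{1,Kp_N\}$, part (b) gives $R^*=\Rs$ whenever $M\geq50$ and $t\geq13\ln M/(1-\alpha)$. Earlier results for this law and general $N,K$ determine the rate up to constant gaps \cite{ji,zlw}.
\end{remark}

Since $\pi_1(\ell)$ is proportional to $\ell$, condition $(\mathrm C_1)$ reads
\begin{equation}\label{eq:C1}
\frac{\E[J_i(J_i+1)]}{i}\leq\frac{\E[J(J+1)]}{N}\qquad\text{for all }i\in[N-1].
\end{equation}

\begin{remark}
The constant $8$ in (a) cannot be replaced by any $\lambda<\ln2$. Fix $N$, take $p_N=\lambda/K$ with the other files equally popular, and let $K\to\infty$. For $i=N-1$, the two sides of \eqref{eq:C1} tend to $N$ and $N+1-2e^{-\lambda}$, so this necessary condition fails.
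\end{remark}

For large databases, \eqref{eq:C1} alone decides whether the whole curve is optimal.

\begin{theorem}\label{th:large}
For each $K\geq4$ there is a number $N_0(K)$ with the following property. For every $N\geq N_0(K)$ and every popularity $\bp$, we have $R^*=\Rs$ at all cache sizes if and only if \eqref{eq:C1} holds.
\end{theorem}

\begin{remark}
Theorem~\ref{th:large} does not follow from Theorem~\ref{th:main}. For $K=5$, the largest value of $\pi_1$ is $1/3$ and that of $\pi_2$ is $3/10$. When $N$ is large and $p_1=O(1/N)$, condition $(\mathrm C_1)$ at $i=N-1$ asks for $Np_N\geq3/5+o(1)$, whereas $(\mathrm C_2)$ asks for $Np_N\geq2/3+o(1)$.
\end{remark}

\section{The Caching Schemes}\label{sec:schemes}
We use the following result of \cite[Section~IV]{yma}. Say that a file is cached at \emph{level} $s$ if it is split equally among the $s$-subsets of users, and each part is stored by the users in its subset. If all files are cached at level $s$, then any demand with $J$ distinct files can be served without error at rate $\sum_{\ell\leq J}h_s(\ell)$, up to a term that vanishes as $F\to\infty$. Memory sharing then gives $R^*\leq\Rs$ for every $\bp$.

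The same result applies to a subset of the files cached at a common level. If some file in the subset is requested, we pretend that the users who want other files also request that one. This gives the two necessity claims of Theorem~\ref{th:main}.

For $\tau=1$, cache the $i$ most popular files at level $1$, and send the other requested files in full. Then $t=i/N$, and the average rate is $\E[J]-\E[J_i(J_i+1)]/(2K)$. On the other hand,
\[
\Rs(i/N)=\E[J]-\frac iN\cdot\frac{\E[J(J+1)]}{2K}.
\]
So $R^*(i/N)<\Rs(i/N)$ if \eqref{eq:C1} fails at $i$.

For $\tau=K$, we have $\pi_K(\ell)=\one\{\ell=1\}$. Thus $(\mathrm C_K)$ says that $q_i^K\leq i/N$, where $q_i=p_1+\dots+p_i$. Cache the $i$ most popular files completely and the others at level $K-1$. Then $t=K-1+i/N$, and the average rate is $(1-q_i^K)/K$. This is below $\Rs(t)=(1-i/N)/K$ if $(\mathrm C_K)$ fails at $i$.

\section{Converse}\label{sec:conv}
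We first show the idea on a small system, and then prove the sufficiency claim of Theorem~\ref{th:main}.

\subsection{Motivating Example}
Let $K=2$, $N=3$ and $\bp=(0.4,0.3,0.3)$. The bound of \cite{yma} orders the requested files. Moving a file from level $0$ to level $1$ lowers the bound by $1/2$ if that file comes first, and by $1$ if it comes second.

With a uniformly random order, the expected decreases for the three files are $0.44$, $0.36$ and $0.36$. This bound cannot exclude a gain from favoring file $1$. Now put file $1$ second with probability only $5/18$ whenever it is requested together with another file. All three expected decreases become $1.16/3$. The resulting bound depends only on the total memory. It equals $1.66-1.16\,t$, which is $\Rs(t)$ on the first piece.

\subsection{General Bounds}
Let $\cT_{n,j}\subseteq[K]$ be the set of users that cache bit $j$ of file $n$. A \emph{weighting} assigns a number $y(n,\cT)\in[0,1]$ to each file $n$ and set of users $\cT$. It is \emph{valid} for $\bd$ if, for all $F$, $\epsilon$ and $\bM$,
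\begin{equation}\label{eq:valid}
R^*_\epsilon(\bd,\bM)\,F\geq\sum_{n=1}^N\sum_{j=1}^Fy(n,\cT_{n,j})-2K(1+\epsilon F).
\end{equation}

\begin{lemma}\label{lem:weights}
Let $k_1,\dots,k_J$ be users who request the $J$ distinct files of $\bd$, and let $r$ be a positive integer. For $n=d_{k_\ell}$ and $k_\ell\notin\cT$, put $a=|\cT\cap\{k_1,\dots,k_{\ell-1}\}|$ and
\begin{equation}\label{eq:y}
y(n,\cT)=\frac{\one\{a<r\}+(r-1-a)^+\,\one\{\cT\cap\{k_{\ell+1},\dots,k_J\}=\emptyset\}}{r}.
\end{equation}
Put $y(n,\cT)=0$ in all other cases. Then $y$ is valid for $\bd$.
\end{lemma}

We prove the lemma in Appendix~\ref{app:weights}. For $r=1$, the weight is $\one\{\cT\cap\{k_1,\dots,k_\ell\}=\emptyset\}$, which is the genie-aided bound of \cite{yma}. Larger values of $r$ are needed only in Section~\ref{sec:large}.

Let $\cT_s$ denote a uniformly random set of $s$ users, independent of everything else. We call a sequence $c(0),c(1),\dots$ \emph{$\tau$-supported} if it lies on or above the line through its values at $\tau-1$ and $\tau$. Convex sequences have this property, and nonnegative combinations preserve it.

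\begin{definition}
A \emph{rule} assigns to each demand a random weighting that is valid for it. Its \emph{profile} for file $n$ is $c_n(s)=\E[y(n,\cT_s)]$, where the expectation is also over the demand. The rule is \emph{$\tau$-tight} if every $c_n$ is $\tau$-supported and $\sum_nc_n(s)=\Rs(s)$ for $s\in\{\tau-1,\tau\}$. Its \emph{slopes} are $x_n=c_n(\tau-1)-c_n(\tau)$, and we write $x(\cS)=\sum_{n\in\cS}x_n$.
\end{definition}

The slopes of a $\tau$-tight rule add up to $\beta_\tau=\Rs(\tau-1)-\Rs(\tau)>0$.

\begin{lemma}\label{lem:equal}
Suppose that for every ordering of the files there is a $\tau$-tight rule such that $x(\cS)\leq\beta_\tau|\cS|/N$ for every initial segment $\cS$ of that ordering. Then $R^*=\Rs$ on the $\tau$th piece.
\end{lemma}

\begin{proof}
We first mix these $N!$ rules so that all slopes are equal. The argument is the standard one for cores of convex games \cite{shapley}. Suppose that $\bar x=(\beta_\tau/N,\dots,\beta_\tau/N)$ is outside the convex hull of the slope vectors. Then some $\lambda\in\mathbb R^N$ has $\langle\lambda,x-\bar x\rangle>0$ for all of them. Order the files so that $\lambda_{(1)}\geq\dots\geq\lambda_{(N)}$, and let $\cS_i$ be the first $i$ files. For the rule of this ordering, summation by parts gives
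\[
\langle\lambda,x-\bar x\rangle=\sum_{i=1}^{N-1}\big(\lambda_{(i)}-\lambda_{(i+1)}\big)\Big(x(\cS_i)-\frac{i\beta_\tau}N\Big)\leq0,
\]
a contradiction. So some mixture has slopes $\bar x$. It is $\tau$-tight, and therefore
\[
c_n(s)\geq c_n(\tau)+(\tau-s)\beta_\tau/N\qquad\text{for all }n\text{ and }s.
\]
Apply a uniformly random relabeling of the users to both the demand and the weighting. This preserves validity and the law of $\bd$, and it makes $\E[y(n,\cT)]=c_n(|\cT|)$ for every fixed $\cT$. Now take expectations in \eqref{eq:valid}. Since $\sum_{n,j}|\cT_{n,j}|\leq KMF=NtF$, every prefetching satisfies
\[
\E\big[R^*_\epsilon(\bd,\bM)\big]\geq\Rs(\tau)+(\tau-t)\beta_\tau-2K(1/F+\epsilon).
\]
Letting $F\to\infty$ and $\epsilon\to0$ gives $R^*\geq\Rs$ on the $\tau$th piece.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof1}
We can write $h_s(\ell)=\prod_{j=0}^{\ell-1}(K-s-j)^+/(K-j)$. Each factor is nonnegative, nonincreasing and convex in $s$, so $h_s(\ell)$ is convex in $s$. A direct computation gives
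\begin{equation}\label{eq:slope}
h_{\tau-1}(\ell)-h_\tau(\ell)=\kappa_\tau\pi_\tau(\ell),\qquad\kappa_\tau=\frac{K+1}{\tau(\tau+1)}.
\end{equation}
Since $\sum_{\ell=1}^Kh_s(\ell)=(K-s)/(s+1)$, we also get $\sum_{\ell=1}^K\pi_\tau(\ell)=1$.

Fix an ordering of the files. For each demand, pick one user for each requested file. Assign the positions $1,\dots,J$ to these users so that earlier files in the ordering receive smaller values of $\pi_\tau$, breaking ties arbitrarily. Use Lemma~\ref{lem:weights} with $r=1$.

The file in position $\ell$ has expected weight $h_s(\ell)$ on $\cT_s$. Thus all profiles are convex, and they add up to $\Rs(s)$ by \eqref{eq:sym}. So the rule is $\tau$-tight. By \eqref{eq:slope}, each initial segment $\cS$ has
\[
x(\cS)=\kappa_\tau\E[b_\tau(J_\cS,J)],\qquad\text{while}\qquad\beta_\tau=\kappa_\tau\E[b_\tau(J,J)].
\]

We claim that $\E[b_\tau(J_\cS,J)]$ does not decrease if we replace $n\in\cS$ by some $m\notin\cS$ with $p_m\geq p_n$. Condition on which users request a file in $\{m,n\}$, and on all other requests. The replacement changes $J_\cS$ only if exactly one of the two files is requested. The outcomes ``only $m$'' and ``only $n$'' give the same $J$, and the first is at least as likely. The replacement raises $J_\cS$ from some value $j$ to $j+1$ in the first outcome, and lowers it from $j+1$ to $j$ in the second. As $b_\tau$ is nondecreasing in its first argument, the claim follows.

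Hence $x(\cS)\leq\kappa_\tau\E[b_\tau(J_{|\cS|},J)]$, which is at most $\beta_\tau|\cS|/N$ by $(\mathrm C_\tau)$. Lemma~\ref{lem:equal} completes the proof.\hfill$\square$

\section{Extension to Large Databases}\label{sec:large}
We now prove Theorem~\ref{th:large}. Necessity was shown in Section~\ref{sec:schemes}, and Theorem~\ref{th:main} covers the first piece. For the other pieces, we construct rules whose slopes are more spread out than those for $\tau=1$. We first do this as if all requests were distinct, and then control the effect of repeated requests.

\subsection{Rules for Distinct Requests}
Give the users independent \emph{keys} $u_1,\dots,u_K$, uniform on $[0,1]$. A \emph{key rule} chooses an order of the $K$ users and a value $r\in\{1,\tau\}$. It may use the keys and further randomness, and it treats the users symmetrically. Let $y_k(\cT)$ be the weight that \eqref{eq:y}, with $J=K$, then gives to the file of user $k$.

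For every set $\cA$ of $\tau$ or $\tau+1$ users, we have $\sum_{k\in\cA}y_k(\cA\setminus\{k\})=1$. Indeed, the first $r$ members of $\cA$ receive $1/r$ each, and the second term of \eqref{eq:y} vanishes. Summing over $\cA$ shows that, for each choice of the order and of $r$,
\begin{equation}\label{eq:balance}
\sum_{k=1}^K\E[y_k(\cT_s)]=\frac{K-s}{s+1}=\sum_{\ell=1}^Kh_s(\ell)\qquad\text{for }s\in\{\tau-1,\tau\}.
\end{equation}
Define
\[
g_s(u)=K\,\E[y_1(\cT_s)\mid u_1=u],\qquad\Psi(q)=\frac1{\kappa_\tau}\int_0^q\big(g_{\tau-1}(u)-g_\tau(u)\big)\,du.
\]
By \eqref{eq:balance}, $\Psi(1)=1$. For $\tau=1$ and the order of increasing keys, $g_0(u)-g_1(u)=1+(K-1)u$, and $\Psi$ equals
\[
\Lambda(q)=q^2+\frac2{K+1}\,q(1-q).
\]

\begin{lemma}\label{lem:keys}
For $K\geq4$ and $2\leq\tau\leq K$, there are a key rule and a constant $\gamma>0$ such that $s\mapsto g_s(u)$ is $\tau$-supported for every $u$, and $\Psi(q)\leq\Lambda(q)-\gamma q(1-q)$ for all $q\in[0,1]$.
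\end{lemma}

The construction is in Appendix~\ref{app:keys}. We mix this key rule, with a small probability, with the one that takes $r=1$ and a uniformly random order. The latter has $\Psi(q)=q$ and the strictly convex sequence $g_s(u)=(K-s)/(s+1)$. After decreasing $\gamma$, the lemma still holds. In addition, $g_s(u)$ now exceeds its supporting line by at least $\gamma$ at every $s\notin\{\tau-1,\tau\}$.

\subsection{Proof of Theorem~\ref{th:large}}
Assume \eqref{eq:C1}. All implied constants below depend only on $K$. Taking $i=1$ gives $2p_1\leq K(K+1)/N$. Taking $i=N-1$ gives
\[
2/N\leq\E[J(J+1)-J_{N-1}(J_{N-1}+1)]\leq2K^2p_N.
\]
Therefore
\begin{equation}\label{eq:flat}
\frac1{K^2N}\leq p_n\leq\frac{K^2}N\qquad\text{for all }n.
\end{equation}

Fix an ordering of the files. Split $[0,1]$ into consecutive intervals $I_n$ of lengths $p_n$, in that order. Generate the demand by letting $d_k$ be the file whose interval contains $u_k$. A key rule now gives a rule: we follow the key rule when the $K$ requests are distinct, and use the weighting of Section~\ref{sec:proof1} otherwise. By \eqref{eq:balance}, its profiles add up to $\Rs(s)$ for $s\in\{\tau-1,\tau\}$.

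The probability that file $n$ is requested and some request is repeated is at most $K^3p_np_1$. Hence
\begin{equation}\label{eq:approx}
c_n(s)=\int_{I_n}g_s(u)\,du+O(N^{-2}).
\end{equation}
Let $\cS$ be an initial segment, and put $\sigma=|\cS|/N$ and $q=\sum_{n\in\cS}p_n$. Let $\hat x_n=\int_{I_n}(g_{\tau-1}-g_\tau)\,du$. Then $\hat x_n=O(1/N)$ and $x_n=\hat x_n+O(N^{-2})$, so $\beta_\tau=\kappa_\tau+O(1/N)$. For large $N$ it follows that
\begin{equation}\label{eq:share}
\frac{x(\cS)}{\beta_\tau}-\Psi(q)=\frac{x(\cS)\hat x(\cS^c)-\hat x(\cS)x(\cS^c)}{\beta_\tau\kappa_\tau}=O\Big(\frac{\sigma(1-\sigma)}N\Big).
\end{equation}

First take $\tau=1$ and the order of increasing keys. The resulting rule is the one in Section~\ref{sec:proof1}, for which we proved $x(\cS)\leq\sigma\beta_1$. So \eqref{eq:share} gives
\[
\Lambda(q)\leq\sigma+O(\sigma(1-\sigma)/N).
\]

Next take $\tau\geq2$ and the mixed key rule above. For $s\notin\{\tau-1,\tau\}$, the integral in \eqref{eq:approx} exceeds its supporting line by at least $\gamma p_n\geq\gamma/(K^2N)$. This dominates the error term when $N$ is large, so the rule is $\tau$-tight. Moreover, \eqref{eq:flat} gives $q(1-q)\geq\sigma(1-\sigma)/K^4$. Hence
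\[
\frac{x(\cS)}{\beta_\tau}\leq\sigma-\frac{\gamma\,\sigma(1-\sigma)}{K^4}+O\Big(\frac{\sigma(1-\sigma)}N\Big)\leq\sigma
\]
once $N$ exceeds a number that depends only on $K$. Lemma~\ref{lem:equal} now gives $R^*=\Rs$ on every piece.\hfill$\square$

\begin{remark}
Fix $K\geq4$ and $1\leq\rho<2K/(K+1)$. If $p_1\leq\rho p_N$, then $\sigma\geq q-(\rho-1)q(1-q)$, whereas $\Lambda(q)=q-\frac{K-1}{K+1}q(1-q)$. By \eqref{eq:share} with $\tau=1$, condition \eqref{eq:C1} holds for large $N$. So in a large enough database, all such popularities have the tradeoff $\Rs$.
\end{remark}

\section{Concluding Remarks}
We showed that the average rate formula of \cite{yma} is exact under uncoded prefetching well beyond uniform popularity. In the regimes covered here, knowledge of the popularity does not help in designing the placement. The exact tradeoff for general popularities remains open. It would also be useful to find the best constant in Corollary~\ref{cor}(a), which lies between $\ln2$ and $8$, and a small explicit value of $N_0(K)$.

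\appendices
\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
We use the polymatroid method for index coding (see \cite{bkl,ls}) and the uncrossing property of submodular functions \cite{lovasz}. The proof starts with $r$ copies of the message, applies a decoder to one of them, and uncrosses the copies before applying the next decoder.

Fix a delivery scheme of rate $R$ with error probability at most $\epsilon$. For a set $\cB$ of database bits, let
\[
\phi(\cB)=H(X\mid\text{all bits outside }\cB)=H(X,\cB^c)-|\cB^c|.
\]
This function is nonnegative, nondecreasing and submodular.

Let $\cO_k$ be the set of bits that user $k$ caches or requests, and let $\cG_k$ be the set that it requests but does not cache. We claim that every $\cB$ satisfies
\begin{equation}\label{eq:decode}
\phi(\cB)\geq\phi(\cB\setminus\cO_k)+|\cB\cap\cG_k|-(1+\epsilon F).
\end{equation}
Let $\cB'$ be $\cB$ without the bits cached by $k$. The chain rule gives
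\[
\phi(\cB)\geq\phi(\cB')=\phi(\cB\setminus\cO_k)+I\big(X;\cB\cap\cG_k\mid(\cB')^c\big).
\]
The conditioning includes the cache of user $k$, so \eqref{eq:decode} follows from Fano's inequality.

For a function $v$ from the bits to $\{0,\dots,r\}$, put $\Phi(v)=\sum_{j=1}^r\phi(\{v\geq j\})$. If sets $\cB_1,\dots,\cB_r$ cover each bit $e$ exactly $v(e)$ times, then
\begin{equation}\label{eq:uncross}
\phi(\cB_1)+\dots+\phi(\cB_r)\geq\Phi(v).
\end{equation}
To see this, replace two incomparable sets by their union and intersection. This keeps $v$, does not increase the left side, and strictly increases $\sum_j|\cB_j|^2$. The process therefore ends with a chain, which consists of the level sets of $v$.

\emph{First pass.} Let $v_\ell(e)=(r-|\{j\leq\ell:e\in\cO_{k_j}\}|)^+$, so that $\Phi(v_0)=rH(X)\leq rRF$. Apply \eqref{eq:decode} with user $k_\ell$ to the set $\{v_{\ell-1}\geq1\}$, leave the other level sets unchanged, and then apply \eqref{eq:uncross}. This gives
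\[
\Phi(v_{\ell-1})\geq\Phi(v_\ell)+|\{v_{\ell-1}\geq1\}\cap\cG_{k_\ell}|-(1+\epsilon F).
\]
The users $k_1,\dots,k_J$ request distinct files. Hence a bit in $\cG_{k_\ell}$ has $v_{\ell-1}=(r-a)^+$, with $a$ as in the lemma. It is counted exactly when $a<r$.

\emph{Second pass.} To each of the $r$ level sets of $v_J$, apply \eqref{eq:decode} for the users $k_J,k_{J-1},\dots,k_1$ in turn. A bit in $\cG_{k_\ell}$ is still present at the turn of $k_\ell$ exactly when none of $k_{\ell+1},\dots,k_J$ caches it. Such a bit lies in $(r-1-a)^+$ level sets, and it is counted once in each.

Together, the two passes give
\[
rRF\geq r\sum_{n,j}y(n,\cT_{n,j})-(r+1)J(1+\epsilon F).
\]
Dividing by $r$ proves \eqref{eq:valid}.\hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
We verify $(\mathrm C_\tau)$. We drop the index $\tau$ and write $\Pi(j)=\pi(1)+\dots+\pi(j)$, so that $b(J,J)=\Pi(J)$.

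Both hypotheses imply $p_N>0$. Mark each user $k$ independently with probability $p_N/p_{d_k}$, and let $\cU$ be the set of files requested by marked users. The law of $\cU$ is invariant under permutations of the files. A set of $j$ files is disjoint from $\cU$ with probability $(1-jp_N)^K\leq(1-P)^j$. This is the familiar negative dependence of empty bins \cite{dr}. For $z\in[0,1]$, expand the product of the factors $z+(1-z)\one\{n\notin\cU\}$ to get
\begin{equation}\label{eq:mgf}
\E\big[z^{|\cU\cap\cA|}\big]\leq(1-P+Pz)^{|\cA|},\qquad
\E\big[\one\{n\notin\cU\}z^{|\cU|}\big]\leq(1-P)(1-P+Pz)^{N-1}.
\end{equation}

\subsection{Part (a)}
Here $K\geq8N$ and $1-P\leq e^{-8}$. Fix any $\tau$. We first show that $\pi$ is far from constant. For $3\leq J\leq K$, $0\leq j\leq J$ and $\xi=j/J$,
\begin{equation}\label{eq:spread}
b(j,J)\leq\Pi(J)\Big(\xi-\frac{\min\{\xi,1-\xi\}}{200}\Big).
\end{equation}
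Put $w(\ell)=J\pi(\ell)/\Pi(J)$, which has mean $1$ on $[J]$. The sequence $\binom{K-\ell}{\tau-1}$ is log-concave, so $w(\ell)w(3\ell)\leq\frac34w(2\ell)^2$ whenever $3\ell\leq J$. Let $e_1,e_2,e_3$ be the values of $|w-1|$ at $\ell,2\ell,3\ell$. If their sum were below $0.15$, we would get $1-e_1-e_3\leq0.75+1.62e_2$. This is impossible, since $1.62\cdot0.15<0.25$.

There are $\lfloor J/3\rfloor\geq J/5$ such triples, and each index lies in at most three of them. Hence $\sum_\ell|w(\ell)-1|\geq J/100$. The function $j\mapsto j-Jb(j,J)/\Pi(J)$ is concave and vanishes at $0$ and $J$. Its maximum is $\frac12\sum_\ell|w(\ell)-1|\geq J/200$. It is therefore at least $\min\{j,J-j\}/200$, which proves \eqref{eq:spread}.

Now fix $i$, and put $\sigma=i/N$, $\theta=\min\{\sigma,1-\sigma\}$ and $\xi=J_i/J$. We use \eqref{eq:spread} when $J\geq3$, and $b(J_i,J)\leq\xi\Pi(J)$ otherwise. Since $\min\{\xi,1-\xi\}\geq\theta-|\xi-\sigma|$,
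\begin{equation}\label{eq:a}
\E\big[b(J_i,J)-\sigma\Pi(J)\big]\leq1.005\,\Pi(N)\,\E|\xi-\sigma|-\frac\theta{200}\,\E\big[\Pi(J)\one\{J\geq3\}\big].
\end{equation}

Let $Y$ and $Y'$ count the unrequested files inside and outside $[i]$. Then $\xi-\sigma=(\sigma Y'-(1-\sigma)Y)/J$. We have $1/J\leq2\int_0^1z^J\,dz$ and $J\geq|\cU|$, so \eqref{eq:mgf} gives
\[
\E\Big[\frac{\one\{n\text{ is not requested}\}}J\Big]\leq\frac{2(1-P)}{NP}.
\]
Consequently $\E|\xi-\sigma|\leq4\theta(1-P)/P$. The first term on the right of \eqref{eq:a} is thus at most $0.0014\,\theta\,\Pi(N)$.

Since $\pi(\ell)/\ell$ is nonincreasing, $\Pi(J)\geq(J/N)^2\Pi(N)$. By Markov's inequality, $J>2N/3$ with probability at least $1-3e^{-8}$, and then $J\geq3$. The subtracted term in \eqref{eq:a} is thus at least $0.0022\,\theta\,\Pi(N)$. So \eqref{eq:a} is negative, and $(\mathrm C_\tau)$ holds.

\subsection{Part (b)}
The hypotheses give $M\geq2$ and $M\geq8\ln M$, which force $M>26$. Put $\tau=\lceil t\rceil$, $\mu=\tau/K$ and $m=N\mu\geq M$. Then $mP\geq8\ln m>26$. Since $P\leq Kp_N\leq K/N$, we also have $\tau\geq mP>26$. Therefore
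\begin{equation}\label{eq:exp}
\pi(\ell)=\frac{\ell\,\tau(\tau+1)}{K(K+1)}\cdot\frac{\binom{K-\ell}{\tau-1}}{\binom{K-1}{\tau-1}}
\leq1.04\,\mu^2\ell\,e^{-0.9\mu(\ell-1)}\leq1.5\,\mu\,e^{-\mu(\ell-1)/2}.
\end{equation}
The last step uses $\mu\ell\leq1+\mu(\ell-1)$ and $(1+x)e^{-0.4x}\leq1.38$.

Let $L=\lceil6/\mu\rceil\leq K$. Summing \eqref{eq:exp} over $\ell>L$ and using $1-e^{-\mu/2}\geq0.39\mu$ gives $\Pi(L)\geq0.8$. For $|\cA|\geq N/2$, \eqref{eq:mgf} and Markov's inequality give
\begin{equation}\label{eq:half}
\E\big[e^{-\mu|\cU\cap\cA|/2}\big]\leq e^{-0.195mP}\leq m^{-3/2},\qquad
\Prob(|\cU\cap\cA|<L)\leq e^3m^{-3/2}\leq0.16.
\end{equation}
In particular, $2/3\leq\E[\Pi(J)]\leq1$. Now fix $i$ and let $\cA=\{i+1,\dots,N\}$.

Suppose that $i\leq N/2$. Then $b(J_i,J)$ is at most the sum of $\pi(\ell)$ over $J_\cA<\ell\leq J$, which has at most $i$ terms. By \eqref{eq:exp} and \eqref{eq:half},
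\[
\E[b(J_i,J)]\leq1.5\,i\mu\,m^{-3/2}=1.5\,m^{-1/2}\,\frac iN\leq\frac iN\,\E[\Pi(J)].
\]

Suppose that $i>N/2$. The difference $\Pi(J)-b(J_i,J)$ is the sum of the $J_\cA$ largest of $\pi(1),\dots,\pi(J)$. If $J\geq L$, it is at least $\Pi(L)\min\{J_\cA,L\}/L$. Its expectation is therefore at least $0.8\,\psi(N-i)$, where
\[
\psi(j)=\E\big[\one\{|\cU|\geq L\}\min\{|\cU\cap\cA'|,L\}/L\big]\qquad\text{for any }\cA'\text{ with }|\cA'|=j.
\]
The right side is submodular in $\cA'$ and depends only on $j$, so $\psi$ is concave. Also $\psi(0)=0$, and \eqref{eq:half} gives $\psi(\lceil N/2\rceil)\geq0.84$. Since $N>26$, we have $\lceil N/2\rceil\leq0.52N$. Hence
\[
\E\big[\Pi(J)-b(J_i,J)\big]\geq\frac{0.8\cdot0.84}{0.52}\cdot\frac{N-i}N\geq\frac{N-i}N\,\E[\Pi(J)],
\]
which is $(\mathrm C_\tau)$ at $i$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:keys}}\label{app:keys}
We use two basic key rules. Rule $\rA$ takes $r=\tau$ and the order of increasing keys. Rule $\rD$ takes $r=1$ and the order of decreasing keys.

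\subsection{The Case $\tau\geq3$}
We need a third rule $\rQ$. A user with key $u$ draws a number $z$ with density $\nu_u(z)=2u/\min\{1,2z\}^2$ on $[u/2,1]$. Direct integration shows that $\nu_u$ is a density and that $z$ is marginally uniform on $[0,1]$. Rule $\rQ$ takes $r=1$ and the order of decreasing $z$.

For each rule, $g_s(u)=(K-s)f_s(u)$, where $f_s(u)$ is the expected weight of a user with key $u$ on a set of $s$ other users. These weights are
\[
f_s^\rQ=\int_{u/2}^1\nu_u(z)z^s\,dz,\qquad f_s^\rD=u^s,\qquad
f_s^\rA=\frac{\Prob(\mathrm{Bin}(s,u)<\tau)+(\tau-1-s)^+u^s}\tau,
\]
and we use these formulas to define $f_s$ for all $s\geq0$. Mix $\rQ$, $\rD$ and $\rA$ in the proportions
\[
1:\omega_\rD:\omega_\rA,\qquad\omega_\rD=\frac{2^{1-\tau}}{\tau-2},\qquad\omega_\rA=\frac{\tau^22^{-\tau}}{(\tau-1)(\tau-2)}.
\]
Let $\omega=\omega_\rA/(1+\omega_\rD+\omega_\rA)$ be the probability of rule $\rA$.

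\emph{The function $\Psi$.} For $s\geq2$, $f^\rQ_s$ is a multiple of $u$ minus $2^{-s}u^s/(s-1)$. Also $f^\rA_{\tau-1}=1/\tau$ and $f^\rA_\tau=(1-u^\tau)/\tau$. The proportions are chosen so that the nonlinear terms cancel at $s=\tau-1$ and at $s=\tau$. At both values, the mixed $f_s$ equals $\omega/\tau$ plus a multiple of $u$. Thus $\Psi$ is quadratic, with $\Psi(0)=0$, $\Psi(1)=1$ and $\Psi'(0)=\omega/(\tau\kappa_\tau)$. That is,
\[
\Psi(q)=q^2+\frac{(\tau+1)\omega}{K+1}\,q(1-q).
\]
For $\tau=3$ we have $(\tau+1)\omega=36/29$. For $\tau\geq4$ we have $(\tau+1)\omega\leq(\tau+1)\omega_\rA\leq5/6$. Both are below $2$, which gives the required bound on $\Psi$.

\emph{The supporting line.} It suffices to show that the mixed $f_s$ is $\tau$-supported. Indeed, its line $\lambda(s)$ is nonincreasing, so $(K-s)\lambda(s)$ is convex. This convex function lies below $g_s$ and agrees with it at $\tau-1$ and $\tau$.

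For $s<\tau-1$, each of the three rules lies above its own line. For $\rQ$ and $\rD$ this follows from convexity, and for $\rA$ from $u^s\geq u^\tau$.

For larger $s$, write $\Delta_s=f_s-f_{s+1}$. We show that the mixture has $\Delta_s\leq\Delta_{\tau-1}$ for all $s\geq\tau$. Rule $\rD$ satisfies this by convexity. For rule $\rQ$, split the integral at $z=1/2$. Use $z^{\tau-1}\geq2^{3-\tau}z^2$ above this point and $(1-z)^2\geq1/4$ below it. This gives
\begin{equation}\label{eq:Q}
\Delta^\rQ_{\tau-1}-\Delta^\rQ_s\geq\int_{u/2}^1\nu_u(z)z^{\tau-1}(1-z)^2\,dz\geq\frac u{2^\tau}\Big(\frac4{15}+\frac{1-u^{\tau-2}}{2(\tau-2)}\Big).
\end{equation}

For rule $\rA$, we have $\Delta^\rA_{\tau-1}=u^\tau/\tau$ and $\Delta^\rA_s=(u/\tau)\,\Prob(\mathrm{Bin}(s,u)=\tau-1)$. The last probability is at most $4/9$. To see this, put $\chi(j)=j^j/j!$. The maximum of $\Prob(\mathrm{Bin}(j+j',u)=j)$ over $u$ is $\chi(j)\chi(j')/\chi(j+j')$. This decreases in both $j$ and $j'$, because $\chi(j+1)/\chi(j)=(1+1/j)^j$ increases. At $(j,j')=(2,1)$ it equals $4/9$. Hence
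\begin{equation}\label{eq:A}
\omega_\rA\big(\Delta^\rA_s-\Delta^\rA_{\tau-1}\big)\leq\frac u{2^\tau(\tau-2)}\cdot\frac\tau{\tau-1}\Big(\frac49-u^{\tau-1}\Big)\leq\frac u{2^\tau(\tau-2)}\Big(\frac23-u^{\tau-1}\Big).
\end{equation}
The right side of \eqref{eq:Q} exceeds that of \eqref{eq:A} by at least
\[
\frac u{2^\tau(\tau-2)}\Big(\frac1{10}-u^{\tau-2}\Big(\frac12-u\Big)\Big).
\]
This is nonnegative, since $u^{\tau-2}(1/2-u)\leq1/16$. The case $\tau\geq3$ is proved.

\subsection{The Case $\tau=2$}
Here all our rules depend only on the ranks of the keys. Let $\rA_i(s)$ and $\rD_i(s)$ be the expected weights on $\cT_s$ of the user with the $i$th smallest key. Since $g_s(u)/K$ is an average over ranks, it suffices to check the supporting line for each rank.

Identify the users with their ranks. Then $\rA_i(0)=1$, and
\[
\rA_i(s)=\tfrac12\,\Prob\big(i\notin\cT_s,\ |\cT_s\cap[i-1]|\leq1\big)\quad(s\geq1),\qquad\rD_i(s)=\Prob(\cT_s\subseteq[i-1]).
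\]
The differences between $s=1$ and $s=2$ are
\begin{equation}\label{eq:ranks}
\rA_i(1)-\rA_i(2)=\frac{\frac{K-1}2+\binom{i-1}2}{K(K-1)},\qquad\rD_i(1)-\rD_i(2)=\frac{(i-1)(K+1-i)}{K(K-1)}.
\end{equation}

\emph{The supporting line.} We claim that $2\rA_i+\rD_i$ is $2$-supported. Its line is $(K-2-(s-2)i)/K$.
\begin{itemize}
\item At $s=0$ the sequence equals $3$, which is above the line.
\item At $s=3$ it equals $(K-3)/K-\binom{i-1}2(K-i)/\binom K3$. This is at least the value of the line, because $3(i-2)(K-i)\leq\frac34(K-2)^2\leq(K-1)(K-2)$.
\item For $s\geq4$, Markov's inequality shows that it is at least $1-s/K-s(i-1)/(2K)$. This exceeds the line by $(s-4)(i-1)/(2K)\geq0$.
\end{itemize}

For $i\in\{K-1,K\}$, the sequence $\rA_i$ is $2$-supported on its own. Its line is at most $1$ at $s=0$. It is nonpositive for $s\geq3$, because $\rA_i(2)\leq(K-2)/(K(K-1))$, which is at most half of $\rA_i(1)=(K-1)/(2K)$.

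Let $\rD'$ be rule $\rD$ with the first two users in the order exchanged. This changes only ranks $K-1$ and $K$, whose sequences remain convex. Hence, for every $\delta\in[0,1]$, the mixture
\[
(1-\delta)\big(\tfrac23\rA+\tfrac13\rD'\big)+\delta\rD
\]
is $2$-supported at every rank.

\emph{The function $\Psi$.} The number $j$ of keys below $q$ has law $\mathrm{Bin}(K,q)$. The quantity $\kappa_2\Psi(q)$ is the expected sum, over ranks $i\leq j$, of the differences between $s=1$ and $s=2$. By \eqref{eq:ranks}, the mixture $\frac23\rA+\frac13\rD$ has difference $i/(3K)$ at rank $i$, so its function $\Psi$ is exactly $\Lambda$. Relative to this mixture, ours changes the sum over $i\leq j$ by
\[
\frac{\delta\,j(j-2)(K-j)-(1-\delta)(K-3)\one\{j=K-1\}}{3K(K-1)}.
\]
Taking expectations gives
\[
\kappa_2\big(\Lambda(q)-\Psi(q)\big)=\frac{q(1-q)}3\Big[\delta\big(1-(K-2)q\big)+(1-\delta)\frac{K-3}{K-1}\,q^{K-2}\Big].
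\]
For $q\leq1/(2K-4)$, the bracket is at least $\delta/2$. For larger $q$, the factor $\frac{K-3}{K-1}q^{K-2}$ is bounded below by a positive constant, since $K\geq4$. So for small $\delta>0$ the bracket has a positive minimum on $[0,1]$, which completes the proof.\hfill$\square$

\end{document}
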